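# Path Kernels Turn the Laplace Occam Factor into a Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The complexity of a Gaussian process (GP) is measured by a log-determinant of its kernel matrix, called the Occam factor. The same quantity is used to select deep neural networks (DNNs), with the tangent kernel of the trained network as the kernel. Since this kernel is learned from the data, the guarantees for GPs do not apply. We determine whether such a data-dependent Occam factor controls overfitting. For the final kernel, it does not: a single tanh neuron, at a global minimum, has log-evidence at least $-O(\log^2N)$ on every labeling of $N$ inputs. For the kernel summed along a noisy training run, it does, for every architecture. Our main result bounds the test error using only the training error and one log-determinant of gradient inner products on the training set. It assumes no width, convexity, smoothness or stability. Earlier gradient-based bounds for noisy training pay for every iteration, whereas ours pays only logarithmically for repeating a direction.

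## 1 Introduction

A GP comes with a computable measure of its own complexity. Its log marginal likelihood, or log-evidence, is a data-fit term minus a log-determinant, and these terms control its generalization error [25, 26]. A DNN also has a kernel, the neural tangent kernel (NTK) [17]. Substituting it into the GP formula gives the linearized Laplace evidence, which is used to choose priors and architectures without validation data [15, 16, 18].

The difficulty is that a network of finite width learns its kernel. The GP guarantees require a kernel fixed before the data are seen, and a learned kernel could store the labels in a single eigenvector at almost no cost in log-determinant. The usual way around this is to make the network so wide that its kernel barely moves, but this excludes feature learning. We ask whether the log-determinant of a learned kernel can certify generalization with no such restriction.

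The answer depends on which kernel is used. The kernel at the trained weights fails, even at a global minimum (Theorem 1). The sum of the kernels met during training succeeds, provided that the gradients carry some Gaussian noise. It gives an evidence that is properly normalized, and a GP-type risk bound for regression (Theorem 2). Our main result (Theorem 3) is that, with probability $1-\zeta$, the test error $R$ and the training error $\hat R$ satisfy

$$
R\le \hat R+4\sqrt{\hat R\,\Psi}+7\Psi,\qquad \Psi=\frac{8\log\det(I+2K_T)+\log(2N/\zeta)}{N}.
$$

Here $K_T$ is the $N\times N$ matrix of inner products between per-example gradients, divided by the noise variance and summed over the run. The right-hand side is computed from one run on the training set. Its dependence on the log-determinant is optimal up to a constant (Proposition 1).

### 1.1 Related Work

MacKay [21] applied the Laplace evidence to neural networks. Khan et al. [18] showed that the Gauss–Newton Laplace approximation is a GP posterior whose kernel is the NTK at the trained weights. They also rewrote each iteration of a variational optimizer as a linear-Gaussian model with Jacobian features. We use a rewriting of this kind, with the data as the unknown in place of the weights. The exact evidence gives PAC-Bayes bounds [12, 28], but these do not cover its linearization. Other shortcomings of the evidence and of flatness are discussed in [5, 20].

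Domingos [6] introduced the path kernel to represent the predictions of gradient descent. Chen et al. [2] bound the generalization gap of gradient flow through the trace of a loss path kernel, handling its data dependence by a supremum over a set of kernels. Their later bound [3] uses the realized kernel, through a stability argument that needs Lipschitz and smoothness assumptions.

The closest results are the trajectory bounds for noisy gradient methods. They sum a cost over the iterations: a squared gradient norm or variance [13, 19, 22, 23, 24], or a per-step log-determinant [7]. We move the sum inside the log-determinant, so that a direction already explored is not paid for again in full. To our knowledge, this is the first generalization bound of that form for learned kernels. Time-uniform bounds are known under dissipativity [11], or when the inverse temperature is small compared with $N$ [14]. Those bounds are not comparable with ours.

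Our proofs use Gaussian mixtures of likelihoods [1, 4], a supersample with random membership bits [27], and a theorem of Edmonds [8]. We also set aside examples that have exhausted an information budget, as individual privacy filters do [10]. Here this happens only in the analysis, and the budget is a log-determinant shared among examples.

## 2 Occam Factors and Noisy Training

Consider data $z_i=(x_i,y_i)$ for $i=1,\dots,N$, a network $f_w(x)\in\mathbb R$ with weights $w\in\mathbb R^P$, and losses $\ell_i(w):=\ell(y_i,f_w(x_i))$. Suppose that $\ell$ is a negative log-likelihood and that the prior is $\mathcal N(0,\Delta^{-1})$. Let $w_*$ minimize $\bar\ell(w):=\sum_i\ell_i(w)+\frac12w^\top\Delta w$. The linearized Laplace evidence [15] is

$$
\log Z_{\rm lin}:=-\bar\ell(w_*)-\tfrac12\log\det\!\big(I+\Lambda^{1/2}J_*\Delta^{-1}J_*^\top\Lambda^{1/2}\big), \tag{1}
$$

where $J_*$ is the $N\times P$ Jacobian of the outputs and $\Lambda$ is the diagonal matrix of second derivatives of $\ell$ in $f$, both at $w_*$. An exact evidence sums to one over all labelings, which prevents it from explaining noise. This is the first property that we test.

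To study whole training runs, we let the optimizer see the data through noisy gradients,

$$
\hat g_t=\sum_{i=1}^N\nabla\ell_i(w_{t-1})+\sigma_t\xi_t,\qquad t=1,\dots,T, \tag{2}
$$

where the $\xi_t\sim\mathcal N(0,I_P)$ are independent. The iterate $w_t$ and the next noise level $\sigma_{t+1}>0$ may be any measurable functions of $\hat g_1,\dots,\hat g_t$ and of a random seed that is independent of the data and the noise. In particular, $w_0$ and $\sigma_1$ depend only on the seed. This covers Langevin dynamics, weight decay, and momentum or Adam applied to $\hat g_t$. For nonsmooth networks, any fixed measurable convention for the derivatives is allowed. Minibatches are treated in Section 5.

Let $J_t$ be the Jacobian at $w_{t-1}$, and let $G_t$ be the $N\times P$ matrix with rows $\nabla\ell_i(w_{t-1})^\top$. Define the *path kernel* and the *loss path kernel* by

$$
\Theta_T:=\sum_{t=1}^T\sigma_t^{-2}J_tJ_t^\top,\qquad K_T:=\sum_{t=1}^T\sigma_t^{-2}G_tG_t^\top. \tag{3}
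$$

The first is a sum of NTKs. The second is the same sum, with each example weighted by its current residual $\partial_f\ell$. Both depend on the data.

## 3 Testing the Occam Factor at Minima of the Loss

We first show that (1) can fail in a very small architecture. Take one neuron, $f_w(x)=a\tanh(v^\top x)$, with the logistic loss. Give $a$ the prior precision $1$ and $v$ the prior precision $\delta$. Layerwise precisions of this kind are among the hyperparameters that (1) is used to tune [15].

**Theorem 1.** *Let $N\ge2$, and let $x_1,\dots,x_N$ be linearly independent. For all sufficiently small $\delta>0$ and every labeling $y\in\{0,1\}^N$, each global minimizer $w_*$ classifies all the examples correctly and satisfies*

$$
\log Z_{\rm lin}\ge-\tfrac12(2+\log N)^2.
$$

The proof is in Appendix A.1. The sum of $Z_{\rm lin}$ over the labelings is therefore at least $2^{N-O(\log^2N)}$. With Gaussian inputs in dimension at least $N$ and coin-flip labels, the test error is $1/2$, yet $-N^{-1}\log Z_{\rm lin}$ tends to zero when $\delta$ is small enough. The evidence prefers this network to the true coin-flip model by an exponential factor.

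The neuron stores the labels and then saturates, so that its final Jacobian keeps almost no record of them. The next two sections use the earlier Jacobians as well.

## 4 Relating Iterations to a Valid Evidence via Regression on the Labels

In this section the inputs are fixed, and the loss is either logistic or $\frac12(y-f)^2$. We regard training as a sequence of measurements of the labels.

**Step A (Linear Measurements):** For both losses the gradient is $J_t^\top(\hat y_t-y)$, where $\hat y_t$ is the vector of predicted means at $w_{t-1}$. For any fixed $c\in\mathbb R^N$, define

$$
o_t:=\sigma_t^{-1}\big(J_t^\top(\hat y_t-c)-\hat g_t\big)=\sigma_t^{-1}J_t^\top(y-c)-\xi_t. \tag{4}
$$

Given the seed, one can recover $\hat g_t$ and $w_t$ recursively from $o_1,\dots,o_t$ without knowing $y$. Since $-\xi_t$ is also standard normal, the run is an instance of the model

$$
o_t=A_tv+\xi_t,\qquad C_t:=\sum_{s\le t}A_s^\top A_s, \tag{5}
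$$

where $v\in\mathbb R^M$ is unknown and $A_t$ is a measurable function of $o_1,\dots,o_{t-1}$. All the nonlinearity of the network is in the choice of $A_t$.

**Step B (Gaussian Reference Model):** Let $\varphi$ be the standard normal density on $\mathbb R^P$. Given $v$, the density of $o_{1:t}$ is $L_t(v):=\prod_{s\le t}\varphi(o_s-A_sv)$. For $\tau>0$, the mixture $m:=\int L_T(v)\,\mathcal N(dv\,|\,0,\tau I)$ is a probability density for $o_{1:T}$. For fixed observations, the posterior of $v$ is Gaussian, however the matrices $A_t$ were chosen. Let $\mu$ be its mean.

**Lemma 1.** *For every $v$ and every sequence of observations,*

$$
\frac{L_T(v)}{m}\le\det(I+\tau C_T)^{1/2}\exp\Big(\frac{2\mu^\top v-\|\mu\|^2}{2\tau}\Big).
$$

**Step C (Change of Measure):** Under $m$, the run is independent of the labels and cannot overfit them. Lemma 1 transfers this fact to the actual run, at the price of an Occam factor.

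**Theorem 2.** *Consider any network trained by (2).*

*(a) For the logistic loss and any fixed $\tau>0$, define*

$$
\log Z_{\rm path}:=-\sum_i\ell_i(w_T)-\tfrac12\log\det(I+\tau\Theta_T)-\frac{N}{8\tau}.
$$

*Then $\sum_{y\in\{0,1\}^N}\mathbb E[Z_{\rm path}\mid y]\le1$.*

*(b) For the squared loss, let $y=f^\circ+\nu\varepsilon$, where $f^\circ\in\mathbb R^N$ and $\nu>0$ are fixed and $\mathbb Ee^{h^\top\varepsilon}\le e^{\|h\|^2/2}$ for all $h$. Let $f_T\in\mathbb R^N$ be the fitted values at $w_T$. With probability at least $1-\zeta$,*

$$
\|f_T-f^\circ\|^2\le2\big(\|y-f_T\|^2-\|y-f^\circ\|^2\big)+8\nu^2\log\det(I+2\nu^2\Theta_T)+16\nu^2\log\tfrac1\zeta.
$$

Appendix A.2 proves both the lemma and the theorem. By part (a), coin-flip labels give $Z_{\rm path}\le2^{-N}/\zeta$ with probability at least $1-\zeta$, so the failure in Theorem 1 cannot occur.

**Relationship to GP regression:** If the NTK stays constant, then $\Theta_T$ is a multiple of it, and the log-determinant in (b) is the usual GP complexity term [26]. Part (b) shows that the same term controls the fit to the noise when the kernel moves arbitrarily.

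## 5 Relating Iterations to the Test Error via Regression on Membership

We now allow any training loss and draw the $z_i$ independently from a distribution $\mathcal D$. Let $e(w,z)\in[0,1]$ be any measurable error function, such as the classification error. Write $R(w):=\mathbb E_{z\sim\mathcal D}\,e(w,z)$ and $\hat R(w):=N^{-1}\sum_ie(w,z_i)$.

**Step A (Linear Measurements):** The gradient is nonlinear in the inputs, but it is linear in the variables that record which examples are present. Draw $M=2N$ examples and independent uniform signs $\varepsilon_i$, and train on $S:=\{i:\varepsilon_i=1\}$. Then

$$
\sum_{i\in S}\nabla\ell_i=\tfrac12\sum_{i=1}^M\nabla\ell_i+\tfrac12\sum_{i=1}^M\varepsilon_i\nabla\ell_i. \tag{6}
$$

Given the $M$ examples and the seed, the run has the form (5) with $v=\varepsilon$. The columns of $A_t$ are $\nabla\ell_i(w_{t-1})/(2\sigma_t)$.

**Step B (Reference Model with Exposed Examples):** Lemma 1 would now give the log-determinant on all $M$ examples, half of which are unseen. We cannot assume that the kernel behaves alike on the two halves, because that is itself a claim about generalization.

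We therefore change the reference model. When a group of examples is about to contribute too much to the log-determinant, the reference model is told their true signs. The other signs keep a Gaussian prior. Under this model, each newly exposed example belongs to $S$ with probability one half, and if it does, it adds a fixed amount to the *training* log-determinant. Each unexposed example has only a small share of the total, so these shares split evenly between the halves. Both costs can then be charged to the training set. Write $C[S]$ for the principal submatrix of $C$ indexed by $S$.

**Lemma 2.** *In the model (5), let $v=\varepsilon$ be uniform on $\{\pm1\}^M$, and let $S=\{i:\varepsilon_i=1\}$. For every measurable $h=h(o_{1:T})\in\mathbb R^M$,*

$$
\mathbb E\exp\Big(h^\top\varepsilon-\|h\|^2-8\log\det\big(I+8C_T[S]\big)\Big)\le1.
$$

**Step C (Test Error):** We take $h_i$ proportional to $-e(w_T,z_i)$ and condition on $|S|=N$. Then $h^\top\varepsilon$ is proportional to the difference between the errors on the unseen and the training examples. This gives our main result.

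**Theorem 3.** *Let $N\ge2$, $T\ge1$ and $\zeta\in(0,1)$. For any model trained by (2), with probability at least $1-\zeta$ over the data and the run,*

$$
R(w_T)\le\hat R(w_T)+4\sqrt{\hat R(w_T)\,\Psi}+7\Psi,\qquad\Psi:=\frac{8\log\det(I+2K_T)+\log(2N/\zeta)}{N}. \tag{7}
$$

The proofs are in Appendices A.3 and A.4. The bound applies to the weights that the run actually returns. Replacing $\zeta$ by $\zeta/(T(T+1))$ makes it hold for all $T$ simultaneously, so it can also be used to choose a stopping time.

**Minibatches:** Suppose that the sum in (2) is replaced by $N/b$ times the sum over $b$ indices, drawn afresh and uniformly with replacement. Let $u_t$ be the resulting gradient error divided by $\sigma_t$, and let $u_t'$ be a conditionally independent copy. Define

$$
d_t:=\log\mathbb E\big[e^{u_t^\top u_t'}\,\big|\,\text{data, past}\big],\qquad\rho_t:=\frac{N}{\sigma_t\sqrt b}\max_i\Big\|\nabla\ell_i(w_{t-1})-\frac1N\sum_j\nabla\ell_j(w_{t-1})\Big\|.
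$$

**Corollary 1.** *For minibatch training, with $K_T$ still defined by (3), the bound (7) holds with*

$$
\Psi=\frac{8\log\det(I+2K_T)+\sum_td_t+2\log(2N/\zeta)}{N}.
$$

*Moreover, $d_t\le16\rho_t^4$ whenever $\rho_t\le2/5$.*

The proof is in Appendix A.5.

## 6 Comparison and Tightness

### 6.1 Comparison with Per-Step Bounds

Write $\gamma:=\log\det(I+2K_T)$ and $\kappa:=\operatorname{tr}K_T$. Subadditivity of $\log\det(I+\cdot)$ on positive semidefinite matrices gives

$$
\gamma\le\sum_t\log\det\big(I+2\sigma_t^{-2}G_tG_t^\top\big)\le2\kappa. \tag{8}
$$

Langevin dynamics on the average loss, with step sizes $\eta_t$ and inverse temperature $\beta$, has $\sigma_t^2=2N^2/(\beta\eta_t)$. Hence

$$
\kappa=\frac{\beta}{2N^2}\sum_t\eta_t\sum_i\|\nabla\ell_i(w_{t-1})\|^2.
$$

For full batches, the bound of Li et al. [19] on the expected gap has order $\sqrt{\mathbb E\kappa/N}$. It refines the stability bound of Mou et al. [22]. By (8), Theorem 3 recovers this order, up to the confidence term.

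The gain can be exponential. If the same matrix is added at every step, both upper bounds in (8) grow linearly in $T$, while $\gamma$ grows logarithmically. More generally, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K_T$, and let $\kappa\ge2$. Summing $\log(1+2\lambda_j)$ gives the following.

| Spectrum of $K_T$ | Bound on $\gamma$ | The gap in (7) vanishes if |
|---|---|---|
| arbitrary (the trace bound) | $2\kappa$ | $\kappa=o(N)$ |
| $\lambda_j\le\kappa j^{-\alpha}$, $\alpha>1$ | $O(\kappa^{1/\alpha})$ | $\kappa=o(N^\alpha)$ |
| $\lambda_j\le\kappa e^{-c(j-1)}$, $c>0$ | $O(\log^2\kappa)$ | $\log\kappa=o(\sqrt N)$ |
| rank $k$ | $k\log(1+2\kappa/k)$ | $k\log\kappa=o(N)$ |

These spectral conditions need not be assumed, since $\gamma$ is observed. With minibatches, $\rho_t^2$ is proportional to $\beta\eta_t/b$, so the additional cost per step in Corollary 1 is of second order in the step size.

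### 6.2 Tightness

**Proposition 1.** *For every $1\le k\le N$, there are instances of (2) with $T=1$ and the following properties.*

*(a) In the first, $\gamma\le k\log3$ and $\mathbb E[R-\hat R]\ge\frac1{100}\sqrt{k/N}$.*

*(b) In the second, $K_T$ has rank one and $\gamma=O(k\log N)$. Conditionally on an event that is independent of the data and has probability at least $0.95$, we have $\mathbb E[R-\hat R]\ge\frac14\sqrt{k/N}$.*

The constructions are in Appendix A.6. Part (a) shows that the rate $\sqrt{\gamma/N}$ cannot be improved. Part (b), with $k=N$, shows that the log-determinant cannot be replaced by the rank or the effective dimension. Some dependence on the noise level is therefore necessary at this level of generality.

## 7 Discussion and Future Work

We have shown that a learned kernel can certify generalization through its log-determinant. The kernel at a minimum is insufficient, because a network can store the labels and then become insensitive to the weights that hold them. The path kernel records every direction in which the data were measured, and this is enough for any architecture.

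Our positive results require injected noise, and they improve on trace bounds only when the large eigenvalues of the path kernel carry much of its trace. We have not evaluated the bound on large networks or optimized its constants. Two questions remain: whether random initialization can replace the injected noise for standard architectures, and whether the contribution of early iterations can be discounted when the dynamics forget them.

## A Proofs

### A.1 Proof of Theorem 1

We locate the minimizers as $\delta\to0$, and then use stationarity to bound the Jacobian. There are finitely many labelings, so it suffices to treat one. The constants in $O(\cdot)$ may depend on the data but not on $\delta$.

Let $s_i:=2y_i-1$, $u_i:=s_iv^\top x_i$ and $l(t):=\log(1+e^{-t})$. The objective is coercive, so it has a minimizer. The map $(a,v)\mapsto(-a,-v)$ changes neither the network nor (1), so we may assume $a\ge0$. The strongly convex function $\phi(a):=Nl(a)+a^2/2$ has a minimizer $a_0>0$, and

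$$
\bar\ell(a,v)-\phi(a_0)=\big[\phi(a)-\phi(a_0)\big]+\sum_i\big[l(a\tanh u_i)-l(a)\big]+\tfrac\delta2\|v\|^2. \tag{9}
$$

Every term on the right is nonnegative.

By linear independence, there is a $v_0$ with $s_iv_0^\top x_i=1$ for all $i$. Since $1-\tanh\log(1/\delta)\le2\delta^2$, the value of (9) at $(a_0,v_0\log(1/\delta))$ is $O(\delta\log^2(1/\delta))$. At a global minimizer, each term of (9) obeys the same bound. Therefore, uniformly over minimizers,

$$
a\to a_0,\qquad u_i\to+\infty,\qquad\|v\|^2=O(\log^2(1/\delta)).
$$

In particular, all the examples are classified correctly for small $\delta$.

Stationarity with respect to the scale of $v$ gives

$$
\sum_i\frac{a\,u_i\operatorname{sech}^2u_i}{1+e^{a\tanh u_i}}=\delta\|v\|^2.
$$

For small $\delta$, every $u_i$ is at least $1$, and $a/(1+e^{a\tanh u_i})$ is bounded away from zero. Thus $\operatorname{sech}^2u_i=O(\delta\log^2(1/\delta))$.

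We have $J_*\Delta^{-1}J_*^\top=jj^\top+\delta^{-1}J_vJ_v^\top$, where $j_i=\tanh(v^\top x_i)$ and $J_v$ has rows $a\operatorname{sech}^2(u_i)x_i^\top$. The second matrix is $O(\delta\log^4(1/\delta))$, which tends to zero. Using $\Lambda_{ii}\le1/4$ and $\phi(a_0)\le\phi(\log N)\le1+\frac12\log^2N$, we obtain

$$
-\log Z_{\rm lin}\le1+\tfrac12\log^2N+\tfrac12\log(1+N/4)+o(1).
$$

For small $\delta$, this is less than $\frac12(2+\log N)^2$. ∎

### A.2 Proofs of Lemma 1 and Theorem 2

**Lemma 1.** The ratio $L_T(v)/m$ is the posterior density at $v$ divided by the prior density. The posterior precision is $C_T+\tau^{-1}I$, so

$$
\frac{L_T(v)}m=\det(I+\tau C_T)^{1/2}\exp\Big(\frac{\|v\|^2-\|v-\mu\|^2}{2\tau}-\frac12(v-\mu)^\top C_T(v-\mu)\Big).
$$

Dropping the last term proves the lemma. ∎

For Theorem 2, we condition on the seed. By Step A, $w_T$ and $\Theta_T$ are then fixed functions of $o_{1:T}$. Write $\mathbb E_m$ for integration against $m$.

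**Part (a).** Take $c=\frac12\mathbf 1$ in (4), so that $v=y-\frac12\mathbf 1$ and $C_T=\Theta_T$. Since $2\mu^\top v-\|\mu\|^2\le\|v\|^2=N/4$, Lemma 1 gives

$$
\mathbb E[Z_{\rm path}\mid y]\le\mathbb E_m\prod_ie^{-\ell(y_i,f_{w_T}(x_i))}.
$$

The density $m$ does not depend on $y$, and for each $w_T$ the product sums to one over $y$.

**Part (b).** Take $c=f^\circ$, $v=\varepsilon$ and $A_t=\nu J_t^\top/\sigma_t$, so that $C_T=\nu^2\Theta_T$. For any $h=h(o_{1:T})$, Lemma 1 with $\tau=2$ gives

$$
\mathbb E\,e^{h^\top\varepsilon-\|h\|^2-\frac12\log\det(I+2C_T)}\le\mathbb E_m\mathbb E_\varepsilon\,e^{(h+\mu/2)^\top\varepsilon-\|h\|^2-\|\mu\|^2/4}\le1.
$$

In the middle expression, $\varepsilon$ is independent of $h$ and $\mu$. The last step uses the sub-Gaussian assumption and $\frac12\|h+\mu/2\|^2\le\|h\|^2+\|\mu\|^2/4$.

By Markov's inequality, with probability at least $1-\zeta$ we have $h^\top\varepsilon\le\|h\|^2+H$, where $H:=\frac12\log\det(I+2C_T)+\log(1/\zeta)$. Choosing $h=(f_T-f^\circ)/(4\nu)$ gives

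$$
\|y-f_T\|^2-\|y-f^\circ\|^2=\|f_T-f^\circ\|^2-2\nu\varepsilon^\top(f_T-f^\circ)\ge\tfrac12\|f_T-f^\circ\|^2-8\nu^2H.
$$

Rearranging proves the claim. ∎

### A.3 Proof of Lemma 2

We choose the exposed coordinates and bound the training log-determinant from below. We then construct the reference law, bound the likelihood ratio, and integrate out the signs.

**The exposed coordinates.** For $B\subseteq[M]$, let $F_t(B):=\log\det(I+8C_t[B])$, with $F_t(\emptyset)=0$. For $U$ disjoint from $B$, let $F_t(U|B):=F_t(U\cup B)-F_t(B)$. This is the log-determinant of a Schur complement, whose quadratic form on $\mathbb R^U$ is

$$
p\mapsto\min_{q\in\mathbb R^B}\ (p,q)^\top\big(I+8C_t[U\cup B]\big)(p,q).
$$

The form is at least $\|p\|^2$. It does not increase when $B$ grows, and does not decrease when $t$ grows. Hence $F_t(U|B)$ is nonnegative, nonincreasing in $B$, and nondecreasing in $t$. In particular, $F_t$ is monotone and submodular.

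Set $B_0:=[M]$. For $t=1,\dots,T$, let $B_t$ minimize $F_t(B)-|B|/8$ over $B\subseteq B_{t-1}$, breaking ties in a fixed order. The coordinates exposed at time $t$ are $E_t:=B_{t-1}\setminus B_t$. Like $C_t$, the sets $B_t$ and $E_t$ are functions of $o_{1:t-1}$ alone. Comparing $B_t$ with its subsets and with its supersets inside $B_{t-1}$ gives

$$
F_t(B_t)-F_t(B)\le|B_t\setminus B|/8\qquad\text{for }B\subseteq B_t, \tag{10}
$$

$$
F_t(U|B_t)\ge|U|/8\qquad\text{for }U\subseteq E_t. \tag{11}
$$

**The training log-determinant.** We use the following theorem of Edmonds [8]; see also [9]. Let $F$ be monotone and submodular on a finite set $B$, with $F(\emptyset)=0$, and let $\theta\ge0$. Writing $c(U)=\sum_{i\in U}c_i$,

$$
\max\big\{c(B):0\le c_i\le\theta,\ c(U)\le F(U)\text{ for all }U\subseteq B\big\}=\min_{U\subseteq B}\big\{F(U)+\theta|B\setminus U|\big\}.
$$

Apply this to $F_T$ on $B_T$ with $\theta=1/8$. By (10), the minimum equals $F_T(B_T)$. So there are numbers $c_i\in[0,1/8]$, depending only on the observations, with

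$$
c(B_T)=F_T(B_T),\qquad c(U)\le F_T(U)\quad\text{for all }U\subseteq B_T.
$$

Telescoping, and then using the monotonicity properties above and (11), we get

$$
\begin{aligned}
F_T(S)&=F_T(S\cap B_T)+\sum_{t=1}^TF_T(S\cap E_t\,|\,S\cap B_t)\\
&\ge c(S\cap B_T)+\sum_{t=1}^TF_t(S\cap E_t\,|\,B_t)\ \ge\ c(S\cap B_T)+\tfrac18|S\setminus B_T|.
\end{aligned}\tag{12}
$$

**The reference law.** Let $\mathbb P$ be the actual law of $(\varepsilon,o_{1:T})$. Define

$$
m_t(B):=\int L_t(v_B,\varepsilon_{B^c})\,\mathcal N(dv_B\,|\,0,8I),\qquad m_0(B):=1.
$$

Under the reference law $\mathbb Q$, the vector $\varepsilon$ is uniform, and the density of $o_t$ given $(\varepsilon,o_{1:t-1})$ is $m_t(B_t)/m_{t-1}(B_t)$. This ratio integrates to one in $o_t$, because neither $A_t$ nor $B_t$ depends on $o_t$.

Let $\mathcal G_t$ be the $\sigma$-field generated by $o_{1:t}$ and the signs outside $B_t$. These fields increase with $t$. For fixed $o_{1:t}$, the joint $\mathbb Q$-density of $(\varepsilon,o_{1:t})$ does not involve $\varepsilon_{B_t}$, since $B_t\subseteq B_s$ for all $s\le t$. Therefore:

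$$
\text{under }\mathbb Q\text{, given }\mathcal G_t\text{, the signs in }B_t\text{ are independent and uniform.} \tag{13}
$$

**The likelihood ratio.** Regrouping the factors gives

$$
\frac{d\mathbb P}{d\mathbb Q}=\frac{L_T(\varepsilon)}{m_T(B_T)}\prod_{t=1}^{T-1}\frac{m_t(B_{t+1})}{m_t(B_t)}.
$$

Consider the Gaussian posterior of $v_{B_t}$ in the integral defining $m_t(B_t)$. Its precision is $\frac18(I+8C_t[B_t])$. The $t$-th factor of the product is the marginal posterior density of $v_{E_{t+1}}$ divided by its prior density, both evaluated at $\varepsilon_{E_{t+1}}$. The marginal precision is the Schur complement obtained by eliminating $B_{t+1}$. Bounding the posterior density by its maximum, and using $\varepsilon_i^2=1$ and (10), we obtain

$$
\frac{m_t(B_{t+1})}{m_t(B_t)}\le\exp\Big(\tfrac12F_t(E_{t+1}|B_{t+1})+\tfrac1{16}|E_{t+1}|\Big)\le e^{|E_{t+1}|/8}.
$$

For the remaining factor, we apply the pointwise calculation in Lemma 1 to the coordinates in $B_T$, with $\tau=8$. The posterior mean $\mu\in\mathbb R^{B_T}$ is $\mathcal G_T$-measurable. Since $F_T(B_T)=c(B_T)$, the result is

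$$
\log\frac{d\mathbb P}{d\mathbb Q}\le\frac{M-|B_T|}8+\sum_{i\in B_T}\Big(\frac{c_i}2+\frac{\mu_i\varepsilon_i}8-\frac{\mu_i^2}{16}\Big). \tag{14}
$$

**Integrating out the signs.** For $i\notin B_T$, we use $h_i\varepsilon_i-h_i^2\le1/4$. Together with (12) and (14), this gives

$$
e^{h^\top\varepsilon-\|h\|^2-8F_T(S)}\,\frac{d\mathbb P}{d\mathbb Q}\le\prod_{t=1}^TY_t\prod_{i\in B_T}X_i,
$$

where

$$
Y_t:=\prod_{i\in E_t}e^{3/8-\mathbf 1\{\varepsilon_i=1\}},\qquad X_i:=\exp\Big(\varepsilon_i\big(h_i+\tfrac{\mu_i}8-4c_i\big)-h_i^2-\tfrac{\mu_i^2}{16}-\tfrac72c_i\Big).
$$

The Cauchy–Schwarz inequality with weights $\frac12,\frac18,\frac38$, followed by $c_i\le1/8$, gives

$$
\tfrac12\big(h_i+\tfrac{\mu_i}8-4c_i\big)^2\le h_i^2+\tfrac{\mu_i^2}{16}+\tfrac{64}3c_i^2\le h_i^2+\tfrac{\mu_i^2}{16}+\tfrac83c_i.
$$

By (13) and $\cosh x\le e^{x^2/2}$, it follows that $\mathbb E_{\mathbb Q}[\prod_{i\in B_T}X_i\mid\mathcal G_T]\le1$.

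Finally, $Y_t$ is $\mathcal G_t$-measurable, and the set $E_t\subseteq B_{t-1}$ is $\mathcal G_{t-1}$-measurable. By (13),

$$
\mathbb E_{\mathbb Q}[Y_t\mid\mathcal G_{t-1}]=\Big(e^{3/8}\,\frac{1+e^{-1}}2\Big)^{|E_t|}\le1,
$$

since the base is less than $0.996$. Conditioning successively on $\mathcal G_T,\mathcal G_{T-1},\dots,\mathcal G_0$ proves the lemma. ∎

### A.4 Proof of Theorem 3

We first derive an exponential inequality with a free parameter, and then optimize the parameter.

Draw $z_1,\dots,z_{2N}$ independently from $\mathcal D$, and run (2) with the sum taken over $S$. The update maps act only on the noisy gradients and the seed, so the run is defined for every $S$. Condition on the examples and the seed, and put

$$
o_t:=\sigma_t^{-1}\Big(\hat g_t-\tfrac12\sum_{i=1}^{2N}\nabla\ell_i(w_{t-1})\Big).
$$

The iterates can be recovered recursively from these observations. By (6), the observations follow (5) with $v=\varepsilon$, and $8C_T[S]=2K_T$. We apply Lemma 2 with $h_i=-\lambda e(w_T,z_i)$ for a fixed $\lambda>0$, and then average over the examples and the seed.

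The event $|S|=N$ has probability $\binom{2N}N4^{-N}\ge1/(2\sqrt N)$. Given any $S$ of this size, the run has the law stated in the theorem, and the other $N$ examples are independent of the training set and the run. Let $R'$ be their average error at $w_T$. On this event,

$$
h^\top\varepsilon=\lambda N(R'-\hat R),\qquad\|h\|^2\le\lambda^2N(R'+\hat R).
$$

We condition on the event, and use Jensen's inequality to replace $R'$ by its conditional mean $R$. With $D:=R-\hat R$, $V:=R+\hat R$ and $\gamma=\log\det(I+2K_T)$, this gives

$$
\mathbb E\,\Xi_\lambda\le2\sqrt N,\qquad\Xi_\lambda:=\exp\big(\lambda ND-\lambda^2NV-8\gamma\big). \tag{15}
$$

Apply Markov's inequality and a union bound over $\lambda=j/\sqrt N$ for $j=1,\dots,\lfloor\sqrt N\rfloor$. With probability at least $1-\zeta$, every such $\lambda$ satisfies

$$
D\le\lambda V+\Psi/\lambda. \tag{16}
$$

We may assume $D>0$. Let $\lambda_*:=\sqrt{\Psi/V}$. Since $\Psi\ge1/N$ and $V\le2$, we have $\lambda_*\ge(2N)^{-1/2}$.

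- If $\lambda_*\ge1/2$, then $D\le V\le2\sqrt{V\Psi}$.
- Otherwise, the grid point with $j=\max\{1,\lfloor\lambda_*\sqrt N\rfloor\}$ is within a factor of two of $\lambda_*$, and (16) gives $D\le\frac52\sqrt{V\Psi}$.

Since $V=2\hat R+D$, both cases give $D^2\le\frac{25}4\Psi(2\hat R+D)$. Hence $D\le\frac{25}4\Psi+\sqrt{\frac{25}2\hat R\Psi}$, which implies (7). ∎

### A.5 Proof of Corollary 1

We compare the minibatch run with the full-batch run. Given the data and the seed, the likelihood ratio of their laws for $\hat g_{1:T}$ is $W=\prod_tW_t$. Under the full-batch law,

$$
W_t=\mathbb E_{u_t}\exp\big(u_t^\top\xi_t-\tfrac12\|u_t\|^2\big).
$$

Integrating over $\xi_t$ gives $\mathbb E_{\rm full}[W_t^2\mid\text{data, past}]=e^{d_t}$. Thus $d_t\ge0$ and $\mathbb E_{\rm full}[W^2e^{-\sum_td_t}]=1$. By Cauchy–Schwarz and (15),

$$
\mathbb E_{\rm mini}\big[(\Xi_\lambda e^{-\sum_td_t})^{1/2}\big]=\mathbb E_{\rm full}\big[\Xi_\lambda^{1/2}\,We^{-\frac12\sum_td_t}\big]\le(2\sqrt N)^{1/2}.
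$$

With probability at least $1-\zeta$, every grid point therefore satisfies $\log\Xi_\lambda\le\sum_td_t+\log(2N^{3/2}/\zeta^2)$. This implies (16) with the new $\Psi$, and the rest of Appendix A.4 applies unchanged.

To bound $d_t$, write $u_t=\sum_{k=1}^bU_k$ and $u_t'=\sum_{l=1}^bU_l'$. The summands are conditionally independent and centered, with norms at most $\rho_t/\sqrt b$. The matrix $H_{kl}:=U_k^\top U_l'$ therefore has $\|H\|_F^2\le\rho_t^4$.

Symmetrizing both sums gives $e^{d_t}\le\mathbb E\exp(4r^\top Hr')$, where $r$ and $r'$ are independent uniform sign vectors. Since $\cosh x\le e^{x^2/2}$, replacing first $r$ and then $r'$ by standard Gaussian vectors cannot decrease this expectation. For $\rho_t\le2/5$ we have $16\rho_t^4\le1/2$, and so

$$
e^{d_t}\le\mathbb E\det(I-16H^\top H)^{-1/2}\le(1-16\rho_t^4)^{-1/2}\le e^{16\rho_t^4}.\qquad∎
$$

### A.6 Proof of Proposition 1

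Let $x$ be uniform on $\{1,\dots,k\}$, and let $y$ be an independent uniform sign. Every classifier has test error $1/2$. Let $n_x$ be the number of training examples with input $x$, and let $s_x$ be the sum of their labels. A classifier with predictions $p_x\in\{\pm1\}$ has

$$
R-\hat R=\frac1{2N}\sum_xs_xp_x.
$$

The variable $X:=s_1\sqrt{k/N}$ satisfies $\mathbb EX^2=1$ and $\mathbb EX^4\le3+k/N\le4$. Both instances take one step, $w_1=-\hat g_1$.

**Part (a).** Take $w\in\mathbb R^k$, the training loss $-yw_x$, the noise variance $\sigma_1^2=N/k$, and the classifier $p_x=\operatorname{sign}(w_x)$. The nonzero eigenvalues of $K_1$ are the nonzero values of $kn_x/N$. By concavity of the logarithm, $\gamma\le k\log3$.

With $\Phi$ the standard normal distribution function,

$$
\mathbb E[R-\hat R]=\tfrac12\sqrt{k/N}\ \mathbb E\big[X(2\Phi(X)-1)\big].
$$

The integrand is nonnegative, and it exceeds $0.36$ when $X^2\ge1/2$. By the Paley–Zygmund inequality, this event has probability at least $1/16$. The stated bound follows.

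**Part (b).** Take a scalar weight, the training loss $-y(4N)^xw$, and $\sigma_1=1$. Then $K_1$ has rank one, and $\gamma\le\log(1+2N(4N)^{2k})$. The weight after one step is

$$
w_1=\sum_xs_x(4N)^x-\xi_1.
$$

The event $|\xi_1|<2N$ is independent of the data and has probability at least $0.95$. On this event, rounding $w_1$ to the nearest multiple of $4N$ recovers $\sum_xs_x(4N)^x$. This number determines every $s_x$, because $|s_x|\le N$.

Let the classifier predict the sign of the decoded $s_x$, with prediction $+1$ when that value is zero or undefined. Conditionally on the event, the expected gap is $\frac12\sqrt{k/N}\,\mathbb E|X|$. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge1/2$. ∎
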